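\documentclass[12pt,a4paper,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,times}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{co}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{il}[thm]{Illustration}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Nz}{\mathbb N}
\newcommand{\Zz}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\fb}{\mathfrak b}
\newcommand{\ff}{\mathfrak f}
\newcommand{\fs}{\mathfrak s}
\newcommand{\nset}[1]{\llbracket #1\rrbracket}
\newcommand{\hf}{\widehat f}
\newcommand{\tf}{\widetilde f}
\newcommand{\hg}{\widehat{[g]}}
\newcommand{\hp}{\widehat{[\varphi]}}
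\newcommand{\hP}{\widehat\Phi}
\DeclareMathOperator{\pen}{pen}

\title{A short proof of the risk bounds for data-driven aggregation in circular deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johannes and Loizeau bounded the quadratic risk of two fully data-driven
weighted sums of orthogonal series estimators in circular deconvolution with
unknown error density. We give a short and elementary proof of their theorem,
for the same estimators and the same range of tuning constants. One
deterministic inequality covers both Bayesian and model selection weights. A
martingale computation of a few lines replaces Talagrand's inequalities, and
the random penalty has to be bounded only from above, in expectation, at one
dimension. The resulting oracle inequality is stronger than the original
bounds, since their exponential terms are absent. In particular, the
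logarithmic loss for a super smooth density under ordinary smooth noise
disappears.
\end{abstract}

{\footnotesize\noindent\emph{Keywords:} Circular deconvolution, Model selection,
Aggregation, Oracle inequality, Adaptation}

\section{Introduction}\label{s:i}

Circular deconvolution asks for the density $f$ of a random variable $X$ on the
circle $[0,1)$ when only $Y=X+\varepsilon \bmod 1$ can be observed, the error
$\varepsilon$ being independent of $X$ with density $\varphi$. Adaptive
estimators in this model go back to \citet{Ef} and \citet{CT}. We are concerned
with the weighted sums of orthogonal series estimators (OSE's) of \citet{JL},
cited below as [JL], and our purpose is a simple proof of their risk bounds.

Let $f$ and $\varphi$ belong to $L^2:=L^2([0,1))$, with inner product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Write
$e_j(x):=\exp(-\iota2\pi jx)$ and $[h]_j:=\langle h,e_j\rangle$. The density $g$
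of $Y$ has coefficients $[g]_j=[f]_j[\varphi]_j$, so that
$1\le\|g\|_\infty\le\|[g]\|_{\ell^1}\le\|f\|\,\|\varphi\|<\infty$. As in [JL] we
assume that no $[\varphi]_j$ vanishes, and we put $\Phi_j:=|[\varphi]_j|^{-2}$.

The data are two independent iid samples $Y_1,\dots,Y_n\sim g$ and
$\varepsilon_1,\dots,\varepsilon_m\sim\varphi$. With
$\hg_j:=n^{-1}\sum_ie_j(-Y_i)$ and $\hp_j:=m^{-1}\sum_ie_j(-\varepsilon_i)$, the
OSE of dimension $k\in\nset n:=\{1,\dots,n\}$ is
\begin{equation}\label{e:ose}
 \hf_k:=\sum_{|j|\le k}\hp^+_j\,\hg_j\,e_j,\qquad
 \hp_j^+:=\hp_j^{-1}\mathbf 1_{\{|\hp_j|^2\ge1/m\}},
\end{equation}
and $\hP_j:=|\hp_j^+|^2\le m$ estimates $\Phi_j$. For a non-negative sequence
$x=(x_j)_{j\ge0}$ with $x_0=1$, such as $\Phi$ or $\hP$, the penalties of
[JL, (2.11), (2.12)] are
\begin{equation}\label{e:pen}
\begin{aligned}
 &\pen_k^x:=\Delta k\Lambda_k^x/n,\qquad \Lambda^x_k:=\lambda^x_kx_{(k)},\qquad\text{where}\\
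 &x_{(k)}:=\max_{0\le j\le k}x_j\ge1,\qquad
 \lambda_k^x:=\frac{\log^2\big(kx_{(k)}\vee(k+2)\big)}{\log^2(k+2)}\ge1 .
\end{aligned}
\end{equation}
The estimator under study is $\hf_w:=\sum_{k\in\nset n}w_k\hf_k$, with weights
computed from the penalised contrast $\Upsilon_k:=-\|\hf_k\|^2+\pen_k^{\hP}$.
The \emph{model selection weights} put mass one on a minimiser of $\Upsilon$
over $\nset n$. The \emph{Bayesian weights} are proportional to
$\exp(-\eta n\Upsilon_k)$ for some $\eta\ge1$. Both satisfy
\begin{equation}\label{e:W}
 \sum_{k\in\nset n}w_k=1\qquad\text{and}\qquad
 0\le w_k\le\exp\big(-n\{\Upsilon_k-\min\nolimits_{l\in\nset n}\Upsilon_l\}\big),
 \quad k\in\nset n,
\end{equation}
and we use no other property of them.

The main result of [JL], their Theorem~3.4, bounds the risk of $\hf_w$ for every
$\Delta\ge84$; their Theorem~3.7 is the counterpart for the maximal risk. The
proof, which is the only one known to us, encloses the oracle dimension between
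two auxiliary dimensions, one of them random, and estimates the mass of the
weights on either side. It needs Talagrand's inequality both in expectation and
in probability, and two-sided comparisons of $\pen^{\hP}$ with $\pen^\Phi$.
\citet{BJ} use the same localisation for direct observations on the real line.
For model selection alone, with other penalties and a restricted range of
dimensions, unknown errors are treated by \citet{JS} on the circle and by
\citet{BJS} in a multiplicative model. These works also rely on Talagrand's
inequality.

We do not localise the weights. By \eqref{e:W} they minimise the contrast on
average up to a term $k/n$, which the penalty absorbs, so the usual argument for
model selection applies to them directly. It leaves a single remainder. The
definition of $\lambda^x_k$ allows us to bound this remainder, for large $k$, by
a random variable free of $x$, and its expectation follows from a scalar
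martingale. Apart from textbook facts, the only result used without proof is
Hoeffding's inequality for bounded real variables.

Several ingredients are borrowed. The argument for model selection is that of
\citet{BBM}; see \citet[(2.12) and Proposition~2.2]{BJS} for a version close to
ours. Viewing exponential weights as approximate minimisers is standard in
aggregation, see \citet{LB} and, for ordered families, \citet{CGK}. The idea of
bounding the norm of a sum pathwise by a scalar martingale is taken from
\citet{RS}, and our way of doing so resembles the strategy of \citet{ABRT} for
linear games on a ball. The bound for the thresholded inverse is essentially due
to \citet{Ne}. From [JL] we keep the conditioning on the error sample, the
inequality $kx_{(k)}\le(k+2)^{\sqrt{\lambda^x_k}}$ and the use of Hoeffding's
inequality for $\hp_j$.

Section~\ref{s:k} deals with deterministic Fourier multipliers, which includes
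the case of a known error density. Section~\ref{s:u} states the oracle inequality
for an unknown error density and derives the bounds of [JL] from it. The Appendix
contains the complete proofs.

\section{Partially data-driven aggregation: known error density}\label{s:k}

\paragraph{Notations.}
Let $\Pi_k$ be the orthogonal projection onto the span of $\{e_j:|j|\le k\}$ and
$\Pi_k^\perp:=\mathrm{Id}-\Pi_k$. The letter $\cC$ stands for absolute constants;
in particular they do not depend on $\Delta$ or $\eta$. We set
\[
 \kappa:=\lfloor(200\|g\|_\infty)^2\rfloor .
\]

\paragraph{Aggregation.}
The following lemma is deterministic and holds for arbitrary penalties.

\begin{lem}\label{l:key}
Let $h,\tf\in L^2$ be real-valued, $\tf_k:=\Pi_k\tf$ and $\pen_k\in\mathbb R$. If
$w$ satisfies \eqref{e:W} with $\Upsilon_k=-\|\tf_k\|^2+\pen_k$, then
$\tf_w:=\sum_{k\in\nset n}w_k\tf_k$ satisfies, for every $l\in\nset n$,
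\[
 \|\tf_w-h\|^2\le10\|\tf_l-h\|^2+2\pen_l+2/n+2\max_{k\in\nset n}Q_k,
\]
where $Q_k:=3\|\tf_k-\Pi_kh\|^2+k/n-\pen_k$.
\end{lem}

\paragraph{Risk bound.}
When $\varphi$ is known, one multiplies $\hg_j$ by $[\varphi]_j^{-1}$. It costs
nothing to allow any deterministic multipliers $(\psi_j)_{j\in\Zz}$ such that
\begin{equation}\label{e:mult}
 \psi_0=1,\qquad\psi_{-j}=\overline{\psi_j},\qquad
 h:=\sum_{j\in\Zz}\psi_j[g]_je_j\in L^2 .
\end{equation}

\begin{pr}\label{p:k}
Assume \eqref{e:mult} and $\Delta\ge84$. Let $x_j:=|\psi_j|^2$ and
$\tf_k:=\sum_{|j|\le k}\psi_j\hg_je_j$, and let the random weights $w$ satisfy
\eqref{e:W} with $\Upsilon_k=-\|\tf_k\|^2+\pen^x_k$. Then for all $n\in\Nz$ and
$l\in\nset n$
\[
 \E\|\tf_w-h\|^2\le10\|\Pi_l^\perp h\|^2+3\pen_l^x
 +\frac1n\Big(4+12\sum_{j\in\nset\kappa}x_j\Big).
\]
\end{pr}

\begin{rem}
For $\psi_j=[\varphi]_j^{-1}$ we have $h=f$, and the proposition gives
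\[
 \E\|\tf_w-f\|^2\le\min_{l\in\nset n}\big\{10\|\Pi_l^\perp f\|^2+3\pen^\Phi_l\big\}
 +16\kappa\Phi_{(\kappa)}/n .
\]
Nothing requires $\psi_j$ to be close to $[\varphi]_j^{-1}$, however. We may
therefore take $\psi_j=\hp^+_j$ for \emph{every} realisation of the error sample.
\end{rem}

\section{Data-driven aggregation: unknown error density}\label{s:u}

\paragraph{Risk bound.}
We return to the estimators \eqref{e:ose}. The cost of estimating $\varphi$ is
measured by
\[
 \cM_m(f,\Phi):=\sum_{j\ne0}|[f]_j|^2\,(1\wedge\Phi_j/m).
\]

\begin{thm}\label{t:main}
Let $\Delta\ge84$, and let $w$ be the Bayesian weights, the model selection
weights, or any other random weights satisfying \eqref{e:W}. Then for all
$n,m\in\Nz$ and $k\in\nset n$
\begin{equation}\label{e:main}
 \E\|\hf_w-f\|^2\le\cC\Big\{\|\Pi_k^\perp f\|^2
 +\big(1+ke^{-m/(16\Phi_{(k)})}\big)\pen_k^\Phi
 +\cM_m(f,\Phi)+\frac{\kappa\Phi_{(\kappa)}}n\Big\}.
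\end{equation}
\end{thm}

Theorem~3.4 of [JL] follows by choosing $k$. To state it, let
$\fb_k:=\|\Pi_k^\perp f\|/\|\Pi_0^\perp f\|$, with $0/0=0$, and for sequences
$y,z$ let $\cR_n^\circ(y,z):=\min_{k\in\nset n}[y_k\vee kz_k/n]$. Put
\[
 k_m^\star:=\max\{k\in\nset m:289\log(k+2)\Lambda_k^\Phi\le m\}.
\]
If this set is empty, $k_m^\star$ may be given any value, for instance that of [JL].

\begin{co}\label{c:oracle}
Under the assumptions of Theorem~\ref{t:main} the following hold for all
$n,m\in\Nz$.

\noindent\textup{\textbf{(p)}} If $\fb_K=0$ for some $K\in\Nz$, then
\[
 \E\|\hf_w-f\|^2\le\cC\Big\{
 \frac{\Delta K^2\Phi_{(K)}^2+K\|\Pi_0^\perp f\|^2+\kappa\Phi_{(\kappa)}}n
 +\frac{\|\Pi_0^\perp f\|^2\Phi_{(K)}}m\Big\}.
\]
\textup{\textbf{(np)}} For every $f$, and in particular if no $\fb_k$ vanishes,
\begin{multline*}
 \E\|\hf_w-f\|^2\le\cC\Big\{(\Delta+\|\Pi_0^\perp f\|^2)\,\cR_n^\circ(\fb^2,\Lambda^\Phi)
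 +\cM_m(f,\Phi)+\|\Pi_0^\perp f\|^2\fb^2_{k_m^\star}\\
 +\frac{\kappa\Phi_{(\kappa)}}n+\frac{\|\Pi_0^\perp f\|^2\Phi_{(1)}^2}m\Big\}.
\end{multline*}
\end{co}

\begin{rem}\label{r:comp}
Let $k_g:=\lfloor3(400)^2\|[g]\|_{\ell^1}^2\rfloor$ and
$\delta_k:=\exp(-\lambda_k^\Phi k/k_g)$. In [JL], where $\Delta$ counts as a
numerical constant, the bound of Theorem~3.4 is $\cC_{f\varphi}(n\wedge m)^{-1}$
plus a numerical multiple of
\begin{align*}
 &\textbf{(p)}&&\|\Pi_0^\perp f\|^2\,[(n\wedge m)^{-1}\vee\delta_k]
 \quad\text{for a certain $k$ depending on $n$ and $m$},\\
 &\textbf{(np)}&&[1\vee\|\Pi_0^\perp f\|^2]
 \min_{k\in\nset n}\Big[\fb_k^2\vee\frac{k\Lambda_k^\Phi}n\vee\delta_k\Big]
 +\Big[\cM_m(f,\Phi)\vee\|\Pi_0^\perp f\|^2(\fb^2_{k_m^\star}\vee\delta_{k_m^\star})\Big].
\end{align*}
Corollary~\ref{c:oracle} gives these bounds with every $\delta_k$ replaced by
zero. The uniform density, $K=0$ in [JL], is covered by $K=1$. Since
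$\kappa\le k_g$, our remainders are also no larger, up to a numerical factor,
than the explicit ones in [JL]. The extra conditions (A1), (A2) and (A4) of
[JL, Corollary~3.5] serve only to control $\delta_k$ and can thus be dropped.
\end{rem}

\paragraph{Minimax optimality.}
Let $r,d\ge1$. Let $\ff$ and $1/\fs$ be positive non-increasing null sequences
with $\ff_0=\fs_0=1$ and $\|\ff/\fs\|_{\ell^1}=\sum_{k\ge0}\ff_k/\fs_k<\infty$.
Denote by $\mathbb F_\ff^r$ the densities $f\in L^2$ with
$\sum_j|[f]_j|^2/\ff_{|j|}\le r$, and by $\mathcal E_\fs^d$ the densities
$\varphi\in L^2$ with $1/d\le\Phi_j/\fs_{|j|}\le d$ for all $j$. Following [JL] we
put
\begin{align*}
 &\zeta_d:=d(1+\log d)^2,&&
 k_{\ff\fs}:=\lfloor3(400)^2r\zeta_d\|\ff/\fs\|_{\ell^1}\rfloor,\\
 &\cM_m(\ff,\fs):=\sup_{j\in\Nz}\ff_j(1\wedge\fs_j/m),&&
 k_m^\fs:=\max\{k\in\nset m:289\log(k+2)\zeta_d\Lambda_k^\fs\le m\}.
\end{align*}
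Again the value of $k_m^\fs$ is immaterial if the set is empty.

\begin{co}\label{c:mm}
Under the assumptions of Theorem~\ref{t:main}, for all $f\in\mathbb F_\ff^r$,
$\varphi\in\mathcal E_\fs^d$ and $n,m\in\Nz$,
\begin{multline*}
 \E\|\hf_w-f\|^2\le\cC\Big\{(r+\Delta\zeta_d)\cR_n^\circ(\ff,\Lambda^\fs)
 +rd\,\cM_m(\ff,\fs)+r\ff_{k_m^\fs}\\
 +\frac{d\,k_{\ff\fs}\,\fs_{k_{\ff\fs}}}n+\frac{r\zeta_d\ff_1\fs_1^2}m\Big\}.
\end{multline*}
\end{co}

\begin{rem}\label{r:rd}
This is Theorem~3.7 of [JL] without its terms $\exp(-\lambda_k^\fs k/k_{\ff\fs})$,
subject to one correction. The factor of $\cM_m(\ff,\fs)$ is printed as
$r+\zeta_d$ in the statement of that theorem, whereas its proof ends with $rd$, as
ours does. The rates are unaffected. With an absolute constant $\cC$ the printed
factor is too small, as the example in Appendix~\ref{a:rd} shows.
\end{rem}

\begin{il}
In the three configurations considered in [JL], the leading terms of
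Corollary~\ref{c:mm} have the following orders.
\begin{center}
\begin{tabular}{@{}llllll@{}}
\toprule
 &$\ff_k$&$\fs_k$&$\cR_n^\circ(\ff,\Lambda^\fs)$&$\cM_m(\ff,\fs)$&$\ff_{k_m^\fs}$\\
\midrule
\textbf{[o-o]}&$k^{-2p}$&$k^{2a}$&$n^{-2p/(2p+2a+1)}$&$m^{-(p\wedge a)/a}$&$(m/\log m)^{-p/a}$\\
\textbf{[o-s]}&$k^{-2p}$&$e^{k^{2a}}$&$(\log n)^{-p/a}$&$(\log m)^{-p/a}$&$(\log m)^{-p/a}$\\
\textbf{[s-o]}&$e^{-k^{2p}}$&$k^{2a}$&$n^{-1}(\log n)^{(2a+1)/(2p)}$&$m^{-1}$&$o(m^{-1})$\\
\bottomrule
\end{tabular}
\end{center}
In case \textbf{[s-o]} this is the minimax rate of \citet{JS} for every $p>0$,
while for $p>1/2$ the bound of [JL] has $(\log n)^{2a+1}$ in place of
$(\log n)^{(2a+1)/(2p)}$. The factor $(\log m)^{p/a}$ in case \textbf{[o-o]} with
$p\le a$ is present in both bounds.
\end{il}

\appendix
\section*{Appendix}
\section{Preliminaries}

The first lemma takes the place of Talagrand's inequalities.

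\begin{lem}\label{l:mgf}
Define $T_k\ge0$ by $T_k^2:=\frac n{2k}\sum_{|j|\in\nset k}|\hg_j-[g]_j|^2$. For
$0\le t\le\sqrt n/2$,
\[
 \E\exp\big(t(T_k-3)\big)\le\exp\big(t^2\|g\|_\infty/(2k)\big).
\]
\end{lem}

\begin{proof}
Let $H$ be the space of real-valued functions in the span of
$\{e_j:|j|\in\nset k\}$. The function $D_y:=\sum_{|j|\in\nset k}e_j(-y)e_j\in H$
satisfies $\|D_y\|^2=2k$ and $\langle u,D_y\rangle=u(y)$ for $u\in H$. Put
$Z_i:=(2kn)^{-1/2}(D_{Y_i}-\E D_{Y_i})$ and $S_i:=Z_1+\dots+Z_i$, with $S_0:=0$.
Then $T_k=\|S_n\|$, $\|Z_i\|\le2/\sqrt n$, and for $u\in H$ with $\|u\|\le1$
\[
 \E\langle u,Z_i\rangle=0,\qquad
 \E\langle u,Z_i\rangle^2\le\frac1{2kn}\int u^2g\le\frac{\|g\|_\infty}{2kn}.
\]
Let $F_i:=(1+\|S_i\|^2)^{1/2}\ge1$ and $u_i:=S_i/F_i$, so that $\|u_i\|\le1$. We have
\[
 F_i-F_{i-1}\le\frac{F_i^2-F_{i-1}^2}{2F_{i-1}}
 =\langle u_{i-1},Z_i\rangle+\frac{\|Z_i\|^2}{2F_{i-1}}
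 \le\langle u_{i-1},Z_i\rangle+\frac2n .
\]
Summation gives $T_k\le F_n\le3+\sum_{i\in\nset n}\langle u_{i-1},Z_i\rangle$. Now
$|t\langle u_{i-1},Z_i\rangle|\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence
\[
 \E\big[e^{t\langle u_{i-1},Z_i\rangle}\,\big|\,Y_1,\dots,Y_{i-1}\big]
 \le1+t^2\|g\|_\infty/(2kn),
\]
and successive conditioning proves the claim.
\end{proof}

\begin{lem}\label{l:pen}
Let $x,y$ be sequences as in \eqref{e:pen}.
\textup{(i)} The sequence $k\Lambda_k^x$ is non-decreasing.
\textup{(ii)} If $x_{(k)}\le cy_{(k)}$ with $c\ge1$, then
$\Lambda_k^x\le c(1+\log c)^2\Lambda_k^y\le2c^2\Lambda_k^y$. In particular
$\Lambda_k^x\le2x_{(k)}^2$.
\end{lem}

\begin{proof}
For (i) it suffices that $k/\log^2(k+2)$ increases, which holds because
$(s+2)\log(s+2)>2s$ for $s\ge0$. For (ii), passing from $y$ to $x$ adds at most
$\log c$ to the quantity $\log(ky_{(k)}\vee(k+2))\ge1$. The last claim is the case
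$y\equiv1$.
\end{proof}

\begin{lem}\label{l:err}
For all $j\in\Zz$ and $k,m\in\Nz$,
\begin{enumerate}
\item[\textup{(i)}] $\E\hP_j\le4\Phi_j$ and
$\E|\hp_j^+[\varphi]_j-1|^2\le34\,(1\wedge\Phi_j/m)$;
\item[\textup{(ii)}]
$\E\Lambda_k^{\hP}\le\cC\big(1+ke^{-m/(16\Phi_{(k)})}\big)\Lambda_k^\Phi$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $U:=\sqrt m\,|\hp_j-[\varphi]_j|$ and $R:=|\hp_j^+[\varphi]_j-1|$. The
variables $e_j(-\varepsilon_i)-[\varphi]_j$ are centred, bounded by $2$ and of
variance at most $1$. Thus $\E U^2\le1$ and $\E U^4\le m^{-2}(4m+3m(m-1))\le4$.
If $|\hp_j|^2\ge1/m$, then $R^2=U^2\hP_j/m\le U^2$, and so
$\hP_j/\Phi_j\le(1+R)^2\le(1+U)^2$. Otherwise $\hP_j=0$, $R=1$ and
$m/\Phi_j\le(1+U)^2$. In both cases
\[
 \hP_j\le(1+U)^2\Phi_j\qquad\text{and}\qquad R^2\le(1+U)^4(1\wedge\Phi_j/m).
\]
By Minkowski's inequality $\E(1+U)^2\le4$ and $\E(1+U)^4\le(1+\sqrt2)^4\le34$.

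(ii) By \citet{Ho}, a mean of $m$ independent $[-1,1]$-valued variables falls
short of its expectation by $s>0$ or more with probability at most $e^{-ms^2/2}$.
We apply this to the real parts of
$e_j(-\varepsilon_i)\overline{[\varphi]_j}/|[\varphi]_j|$ and obtain
$\mathbb P(|\hp_j|<|[\varphi]_j|/2)\le e^{-m/(8\Phi_j)}$. With $v:=m/\Phi_{(k)}$,
the event $A:=\{\hP_{(k)}>4\Phi_{(k)}\}$ therefore has probability at most
$ke^{-v/8}$. On $A$ we have $\hP_{(k)}\le m=v\Phi_{(k)}$ and hence $v>4$.
Lemma~\ref{l:pen}(ii), with $c=4$ off $A$ and $c=v$ on $A$, gives
$\E\Lambda_k^{\hP}\le(32+2v^2ke^{-v/8})\Lambda_k^\Phi$. Finally, $v^2e^{-v/16}$ is
bounded.
\end{proof}

\section{Proofs of Section~\ref{s:k}}

\begin{proof}[Proof of Lemma~\ref{l:key}]
Write $L_k:=\|\tf_k-h\|^2$ and $V_k:=\|\Pi_k(\tf-h)\|^2\le L_k$. Since
$\langle\tf,\tf_k\rangle=\|\tf_k\|^2$, we have
$L_k+\pen_k=\Upsilon_k+2\langle\tf-h,\tf_k\rangle+\|h\|^2$, and hence
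\[
 L_k+\pen_k=L_l+\pen_l+\Upsilon_k-\Upsilon_l+2\langle\tf-h,\tf_k-\tf_l\rangle .
\]
As $\tf_k-\tf_l$ lies in the range of $\Pi_{k\vee l}$, and as
$V_{k\vee l}\le V_k+L_l$, the last term is at most
\[
 2\sqrt{V_{k\vee l}}\,\big(\sqrt{L_k}+\sqrt{L_l}\big)
 \le3V_{k\vee l}+\tfrac12L_k+L_l\le3V_k+\tfrac12L_k+4L_l .
\]
Thus, for every $k\in\nset n$,
\[
 \tfrac12L_k\le5L_l+\pen_l+Q_k+(\Upsilon_k-\Upsilon_l-k/n).
\]
We average this with the weights $w_k$. On the left,
$\|\tf_w-h\|^2\le\sum_kw_kL_k$ by convexity. On the right, $y\le e^y$ and
\eqref{e:W} give
\[
 \sum_{k\in\nset n}w_k(\Upsilon_k-\Upsilon_l-k/n)
 \le\frac1n\sum_{k\in\nset n}w_ke^{n(\Upsilon_k-\Upsilon_l)-k}
 \le\frac1n\sum_{k\ge1}e^{-k}\le\frac1n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:k}]
We apply Lemma~\ref{l:key} with $\tf=\tf_n$. The variables
$V_k=\sum_{|j|\in\nset k}x_{|j|}|\hg_j-[g]_j|^2$, $k\in\Nz$, increase with $k$ and
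satisfy $\E V_k\le\frac2n\sum_{j\in\nset k}x_j$. In particular
$10\,\E\|\tf_l-h\|^2\le10\|\Pi_l^\perp h\|^2+\pen_l^x$. Moreover $Q_k\le3V_\kappa$
for $k\le\kappa$. It therefore remains to show that
\begin{equation}\label{e:rest}
 \sum_{\kappa<k\le n}\E(nQ_k)_+\le1 .
\end{equation}
From $nV_k\le2kx_{(k)}T_k^2$, $\Lambda_k^x\ge1$ and $\Delta\ge84$ we get
\[
 nQ_k\le kx_{(k)}\,(6T_k^2-83\lambda_k^x).
\]
Suppose that $Q_k>0$. Then $T_k>\frac72\sqrt{\lambda_k^x}\ge\frac72$, so
$N:=T_k-3$ satisfies $N>\frac12$, $T_k<7N$ and $\sqrt{\lambda_k^x}<2N$. By the
definition of $\lambda_k^x$,
\[
 kx_{(k)}\le(k+2)^{\sqrt{\lambda_k^x}}\le(k+2)^{2N}.
\]
Using $N^2\le e^N\le(k+2)^N$ and then $N>\frac12$, we find
$nQ_k\le294\,(k+2)^{3N}\le294\,(k+2)^{7N-2}$. Whatever the sign of $Q_k$, we
have thus obtained a bound free of $x$:
\begin{equation}\label{e:free}
 (nQ_k)_+\le294\,(k+2)^{-2}\exp\big(t(T_k-3)\big),\qquad t:=7\log(k+2).
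\end{equation}
Let $\kappa<k\le n$. Then $\sqrt k>200\|g\|_\infty\ge200$, which implies
$\log^2(k+2)\le\sqrt k$ and $4t^2\|g\|_\infty\le196\|g\|_\infty\sqrt k\le k$. In
particular $t\le\sqrt n/2$, and Lemma~\ref{l:mgf} bounds the expectation of the
exponential in \eqref{e:free} by $e^{1/8}<2$. The sum in \eqref{e:rest} is
therefore at most $588\sum_{k>\kappa}k^{-2}\le588/\kappa\le1$.
\end{proof}

\section{Proofs of Section~\ref{s:u}}

\subsection{Proof of Theorem~\ref{t:main} and Corollaries~\ref{c:oracle} and~\ref{c:mm}}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Condition on the error sample, which leaves the law of $Y_1,\dots,Y_n$ unchanged.
The multipliers $\psi_j=\hp_j^+$ are bounded by $\sqrt m$ and satisfy
\eqref{e:mult}, so Proposition~\ref{p:k} applies with $x=\hP$ and $l=k$. Combine it
with
\[
 \|\hf_w-f\|^2\le2\|\hf_w-h\|^2+2\|h-f\|^2,\qquad
 \|\Pi_k^\perp h\|^2\le2\|\Pi_k^\perp f\|^2+2\|h-f\|^2,
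\]
and integrate over the error sample. This yields
\[
 \E\|\hf_w-f\|^2\le40\|\Pi_k^\perp f\|^2+42\,\E\|h-f\|^2+6\,\E\pen_k^{\hP}
 +\frac1n\Big(8+24\sum_{j\in\nset\kappa}\E\hP_j\Big).
\]
Since $\|h-f\|^2=\sum_{j\ne0}|[f]_j|^2\,|\hp_j^+[\varphi]_j-1|^2$,
Lemma~\ref{l:err} bounds the three expectations as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:oracle}]
\textbf{(p)} Take $k=K\wedge n$ in \eqref{e:main}. The bias vanishes unless $n<K$,
so it is at most $\|\Pi_0^\perp f\|^2K/n$. Further,
$(1+k)\pen_k^\Phi\le4\Delta K^2\Phi_{(K)}^2/n$ by Lemma~\ref{l:pen}(ii), and
$\cM_m(f,\Phi)\le\|\Pi_0^\perp f\|^2\Phi_{(K)}/m$.

\textbf{(np)} Let $k^\circ$ attain the minimum
$\cR:=\cR_n^\circ(\fb^2,\Lambda^\Phi)$. Take $k=k^\circ\wedge k_m^\star$ if the set
defining $k_m^\star$ is non-empty, and $k=1$ otherwise. In both cases
$16\Phi_{(k)}\log k\le m$ and $k\le k^\circ$. By Lemma~\ref{l:pen}(i) the second
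term in \eqref{e:main} is then at most $2\pen^\Phi_{k^\circ}\le2\Delta\cR$. As for
the bias, in the first case $\fb_k^2\le\cR+\fb^2_{k_m^\star}$. In the second case
$m<289\log(3)\Lambda_1^\Phi\le640\Phi_{(1)}^2$, so that
$\fb_1^2\le1\le640\Phi_{(1)}^2/m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:mm}]
The definitions of the classes and Lemma~\ref{l:pen}(ii) give
\[
 \|\Pi_k^\perp f\|^2\le r\ff_k,\quad\Phi_{(k)}\le d\fs_k,\quad
 \Lambda_k^\Phi\le\zeta_d\Lambda_k^\fs,\quad\cM_m(f,\Phi)\le rd\,\cM_m(\ff,\fs).
\]
By the Cauchy--Schwarz inequality $\|[g]\|_{\ell^1}^2\le2rd\|\ff/\fs\|_{\ell^1}$,
whence $\kappa\le k_{\ff\fs}$. Let $k^\circ$ attain
$\cR:=\cR_n^\circ(\ff,\Lambda^\fs)$. Take $k=k^\circ\wedge k_m^\fs$, or $k=1$ if the
set defining $k_m^\fs$ is empty. Again $16\Phi_{(k)}\log k\le m$, so the second term
in \eqref{e:main} is at most $2\Delta\zeta_d\cR$. In the first case
$\ff_k\le\cR+\ff_{k_m^\fs}$. In the second case $m<640\zeta_d\fs_1^2$, so that
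$\ff_1\le640\zeta_d\ff_1\fs_1^2/m$.
\end{proof}

\subsection{An example for Remark~\ref{r:rd}}\label{a:rd}

This example plays no part in the preceding proofs. Fix $r,d>1$. Let $\fs_j=9^j$
and, for $j\ge1$, $\ff_j=3^{-q(j)}$, where $q(j)$ is the least power of $4$ that is
at least $j$. Let $J\to\infty$ through the powers of $4$ and put $m=27^J$. We have
$\ff_j\fs_j\le3^J$ for $j\le J$ and $\ff_j\le1/m$ for $j>J$, so
$\cM_m(\ff,\fs)\le3^J/m$. Moreover $k_m^\fs/J\to3/2$ and
$\lambda_k^\fs\ge k^2/\log^2(k+2)$. At $k=k_m^\fs$ both $\ff_k$ and
$\exp(-\lambda_k^\fs k/k_{\ff\fs})$ are therefore eventually at most $1/m$. If we
let $n\to\infty$ first, the bound printed in [JL, Theorem~3.7] becomes at most
$(\cC(r+\zeta_d)+o(1))\,3^J/m$.

Now take $[\varphi]_j=d^{-1/2}3^{-|j|}$ for $j\ne0$, and $f=e_0+c(e_J+e_{-J})$ with
$c>0$ and $2c^2=(r-1)3^{-J}$. For large $J$ these are densities in
$\mathcal E_\fs^d$ and $\mathbb F_\ff^r$. The coefficient $[\hf_w]_J$ is a real
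multiple of $z:=\hg_J\hp_{-J}$, so its distance from $c$ is at least
$c\,|\sin\arg z|$. Since $\hg_J\to[g]_J>0$ almost surely, Fatou's lemma gives
\[
 \liminf_{n\to\infty}\E\|\hf_w-f\|^2\ge2c^2\,
 \E\big[(\operatorname{Im}\hp_J)^2/|\hp_J|^2\big].
\]
As $J\to\infty$ we have $m/\Phi_J=3^J/d\to\infty$, so $\hp_J/[\varphi]_J\to1$ in
probability. The variables $\operatorname{Im}e_J(-\varepsilon_i)$ are bounded and
centred, with variance $(1-[\varphi]_{2J})/2\to1/2$, so
$\sqrt m\operatorname{Im}\hp_J$ converges in law to $\mathcal N(0,1/2)$. By Fatou's
lemma again, the right-hand side is at least $(\frac12-o(1))(r-1)d\,3^J/m$. The
printed bound would thus force $(r-1)d\le2\cC(r+\zeta_d)$, which fails for large
$r=d$.

\end{document}
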